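# The cost of high-confidence error estimates when a model is available

Claude

*Autonomous unpublished manuscript*

## Abstract

To compare policy evaluation algorithms on a large state space, one must estimate the error of a learned value function without knowing the true values. Sajed, Chung and White (2018) do this with high confidence by averaging sampled returns. Many benchmarks offer more than samples: the successors of a state can be listed with their probabilities, so Bellman residuals can be computed exactly. We determine how much this helps. Consider horizon $H$, on-policy states and a bounded number of successors. Estimating a clipped percentage error of size $\lambda$ to within $\lambda/2$, with confidence $1-\delta$, takes

$$\Theta\left(\min\left\{\frac{H}{\lambda^2},\ \frac{H^2}{\lambda\log(1/\lambda)}\right\}\log\frac1\delta\right)$$

model calls, for every small $\lambda\ge\exp(-H^{1/5})$. The model therefore saves only a constant factor over sampling until the error falls below about $(\log H)/H$. The lower bound holds for deterministic dynamics with two actions. The matching algorithm uses a new rollout, whose worst-case variance at small $\lambda$ is lower than that of the standard control variate by a factor $\log(1/\lambda)$. For other target accuracies, the bounds agree up to logarithmic factors.

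## 1 INTRODUCTION

Experiments in policy evaluation report the distance between a learned value function and the true one. When the true values cannot be computed, this distance is itself an estimate. Sajed et al. (2018) gave a procedure that makes the estimate accurate to $\epsilon$ with high probability. It samples states, and averages returns from each until an empirical Bernstein rule (Mnih et al., 2008) says to stop. In the worst case it simulates $\tilde O(H/\epsilon^4)$ transitions. They found it expensive even on simple benchmarks, and asked for more efficient methods.

One way to save is to divide the returns among states more carefully. The error is a nested expectation, so multilevel Monte Carlo reduces the cost to $\tilde O(H/\epsilon^2)$ (Giles, 2015). Sharp logarithmic factors for related nested problems are studied by Nguyen (2027), and in work of Dewasurendra described there. With sampled transitions alone, $H/\epsilon^2$ cannot be beaten, by the argument of Azar et al. (2012).

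Any further polynomial saving must come from stronger access to the environment, which experimenters often have. Mountain Car, for example, is deterministic with three actions, so under a known policy every Bellman residual can be computed exactly. The size of the residual determines the value error only within a factor of order $H$ (Fujimoto et al., 2022). However, summing residuals along a trajectory gives an unbiased estimate of the signed error at its first state. This control variate is well known in simulation (Henderson and Glynn, 2002), agent evaluation (White and Bowling, 2009) and reinforcement learning (Jiang and Li, 2016; Cheng et al., 2019). For a value function with mean absolute error $\lambda$, its variance is of order $H\lambda$ in the worst case. A model also permits deep lookahead, stratification and adaptive search, and we know of no lower bound, as a function of $\lambda$, that covers these. How cheaply can an accurate value function be scored?

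We answer this question up to constants at fixed relative accuracy, unless $\lambda$ is exponentially small in a power of $H$, and up to logarithms in general. The optimal cost is that of a Bernstein stopping rule whose samples take $H$ calls each and have variance about $\min\{1,H\lambda/\log(1/\lambda)\}$. Section 3 proves the lower bound. Section 4 attains it, logarithm included, and so improves on the standard control variate. Section 5 gives a reusable offline version that loses only logarithmic factors.

## 2 MEASURES OF ERROR AND COST

A fixed policy turns a Markov decision process into a chain with kernel $P$ and expected reward $r$. The discount is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. We choose units so that $|r|\le1/H$. The true value function $v^*=\sum_{t\ge0}(\gamma P)^tr$ then takes values in $[-1,1]$, and we assume the same of the learned function $\hat v$. States are weighted by a stationary distribution $d$ of $P$, and $\|f\|=\mathbb E|f(S)|$ for $S\sim d$.

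We use the clipped mean absolute percentage value error of Sajed et al.,

$$\ell=\mathbb E\,\ell_c(\hat v(S),v^*(S)),\qquad \ell_c(x,y)=\min\left\{c,\frac{|x-y|}{|y|+\tau}\right\},$$

with $c,\tau>0$. For $\kappa=\max\{(1+c)/\tau,\ 2/c,\ 1+\tau\}$,

$$\ell_c(x,y)\ge|x-y|/\kappa\ \text{ on }[-1,1]^2,\qquad \ell_c(x,\cdot)\text{ is }\kappa\text{-Lipschitz on }\mathbb R.\tag{1}$$

The first claim uses $|x-y|\le2$. The second holds because the derivative is at most $(1+c)/\tau$ in magnitude wherever the loss is unclipped. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\kappa$.

Each state has at most $b\ge2$ successors. A *call* either draws a state from $d$, or takes a state $s$ and returns $r(s)$, the successors of $s$ and their probabilities. Evaluating $\hat v$ is free. A procedure is *correct* if, on every instance, its output is within $\epsilon$ of $\ell$ with probability at least $1-\delta$. Throughout, $\epsilon\le1/(200\kappa)$ and $\delta\le1/10$.

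For $\lambda\in(0,1]$, let $N(\lambda)$ be the least $N$ such that some correct procedure stops within $N$ calls, with probability at least $1-\delta$, whenever $\ell\le\lambda$. A procedure may thus finish early on an accurate value function, but may not assume that it has been given one. Our bounds are stated in terms of

$$L_\lambda=\min\{H,\ 1+\log_b(1/\lambda)\},\qquad \sigma_\lambda^2=\min\{1,\ \lambda H/L_\lambda\}.$$

## 3 A LOWER BOUND FOR ESTIMATES OF VALUE ERROR

### 3.1 OVERVIEW

The hard instance looks locally like a $b$-ary tree. A random fraction $\rho$ of its nodes reverse the sign of all later rewards. One call inspects one node, so learning $\rho$ amounts to learning the bias of a coin. Changing $\rho$ by about $\epsilon/H$ changes the values by about $\epsilon$, and detecting this takes of order $\rho H^2/\epsilon^2$ calls.

The learned value function accounts for the rate of reversals but not for their locations. It is nevertheless accurate, because reversals more than $\log_b(1/\rho)$ steps ahead are numerous enough to average out. Its error is $O(\rho L_\rho)$, which allows $\rho$ to be as large as about $\sigma_\lambda^2/H$.

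**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\ell$, $\lambda$ | the true error of $\hat v$, and an upper bound on it |
| $\epsilon$, $\delta$ | the required accuracy and failure probability |
| $H$, $b$ | the horizon and the maximum number of successors |
| $e$ | the signed error $v^*-\hat v$ |
| $g_k$ | the $k$-step Bellman residual $e-(\gamma P)^ke$ |
| $M_k$ | the cost $1+b+\dots+b^{k-1}$ of a full $k$-step lookahead |

### 3.2 MAIN RESULT

**Theorem 1.** *For all $H\ge2$, $b\ge2$ and $\lambda\in(0,1]$,*

$$N(\lambda)\gtrsim H\left(\frac{\sigma_\lambda^2}{\epsilon^2}+\frac1\epsilon\right)\log\frac1\delta .$$

*This holds for finite deterministic environments under the uniform policy on $b$ actions, even if $d$ and $r$ are known and any state may be queried.*

**Proof:** *The instances.* Fix a large integer $n$. A node is a pair $z=(j,y)$, with layer $j\in\mathbb Z_n$ and word $y\in\{1,\dots,b\}^{\mathbb Z_n}$. Its $a$-th child lies in layer $j+1$, and has the word $y$ with coordinate $j$ replaced by $a$. Let $Q$ be the operator that averages over children. Every node has $b$ parents, so $Q$ is doubly stochastic.

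Each node carries a sign $\xi(z)$. A state is a pair $(z,x)$ with $x=\pm1$, and has reward $x/H$. Action $a$ leads to the $a$-th child of $z$, with second coordinate $x\xi(z)$. The uniform distribution $d$ is stationary for every $\xi$. By symmetry $v^*(z,x)=x\,w(z)$, where

$$w=(1-\gamma)+\gamma\,\xi\,Qw.\tag{2}$$

Under $\mathbb P_\rho$, the signs are independent and equal $-1$ with probability $\rho$. Set

$$\omega(\rho)=\frac1{1+2\gamma\rho H},\qquad \rho_0=\frac{\alpha\sigma_\lambda^2}{H},\qquad \hat v(z,x)=x\,\omega(\rho_0),$$

where $\alpha\le1/4$ is chosen below. Let $\Lambda(\rho)=\mathbb E_\rho\,\ell$ and $\beta=1/(200\kappa)$.

*The error is small at $\rho_0$.* The function $\rho L_\rho$ increases on $(0,1/4]$, and $\rho_0\le\bar\rho:=\alpha\lambda/L_\lambda\le1/4$. Moreover,

$$L_{\bar\rho}\le L_\lambda+\log_2(L_\lambda/\alpha)\le L_\lambda\,(2+\log_2(1/\alpha)).$$

Lemma 2 and (1) therefore give

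$$\Lambda(\rho_0)\le11\kappa\alpha\,(2+\log_2(1/\alpha))\,\lambda+2\kappa\gamma^n .$$

Choose $\alpha$, depending only on $\kappa$, so that $\Lambda(\rho_0)\le\beta\lambda$ for all large $n$.

*Two nearby rates have different errors.* Put $\Delta=24\kappa\epsilon/H$, $\rho_i=\rho_0+i\Delta$ and $I=\lceil\beta\lambda/\epsilon\rceil$. Then $H\rho_I\le\alpha+24\kappa(\beta+\epsilon)\le1/2$. On $[0,1/(2H)]$ we have $\omega'\le-H/4$. By (1), Jensen's inequality and Lemma 2,

$$\Lambda(\rho_I)\ge\frac{\omega(\rho_0)-\omega(\rho_I)-2\gamma^n}{\kappa}\ge6I\epsilon-2\gamma^n .$$

Since $\Lambda(\rho_0)\le I\epsilon$, we get $\Lambda(\rho_I)-\Lambda(\rho_0)>4I\epsilon$ for large $n$. Let $i<I$ be the first index with $\Lambda(\rho_{i+1})-\Lambda(\rho_i)>4\epsilon$. Then

$$\Lambda(\rho_i)\le\beta\lambda+4(I-1)\epsilon\le5\beta\lambda\le\lambda/2 .$$

By Lemma 3, we can take $n$ so large that, for every $\rho$, the error $\ell$ is within $\min\{\epsilon,\lambda/2\}$ of $\Lambda(\rho)$ with $\mathbb P_\rho$-probability at least $1-\delta$.

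*The two rates are hard to distinguish.* Suppose a correct procedure stops within $N$ calls, with probability at least $1-\delta$, whenever $\ell\le\lambda$. Let $E$ be the event that it stops within $N$ calls with output at most $\Lambda(\rho_i)+2\epsilon$. Then

$$\mathbb P_{\rho_i}(E)\ge1-3\delta\ge\tfrac12,\qquad \mathbb P_{\rho_{i+1}}(E)\le2\delta .$$

By data processing, the relative entropy between the two laws of the first $N$ calls and the procedure's coins is at least $\frac12\log\frac1{2\delta}-\log2=\frac12\log\frac1{8\delta}$.

None of $\hat v$, $d$ and $r$ depends on $\xi$, and each call reveals at most one new sign. By the chain rule, the same relative entropy is at most

$$N\,\mathrm{kl}(\rho_i,\rho_{i+1})\le\frac{N\Delta^2}{\rho_{i+1}(1-\rho_{i+1})}\le\frac{2N\Delta^2}{\rho_0+\Delta},$$

where $\mathrm{kl}$ is the Bernoulli relative entropy. Thus $N\ge\frac{\rho_0+\Delta}{4\Delta^2}\log\frac1{8\delta}$. Substituting $\rho_0$ and $\Delta$ finishes the proof. ∎

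The next calculation is a signed version of the one for mutations in a growing population (Luria and Delbrück, 1943).

**Lemma 2 (Dependence on the locations of reversals).** *For $0<\rho\le1/2$ and every node $z$,*

$$|\mathbb E_\rho w(z)-\omega(\rho)|\le2\gamma^n,\qquad \mathbb E_\rho|w(z)-\omega(\rho)|\le11\rho L_\rho+2\gamma^n .$$

**Proof:** Write $\mu=1-2\rho$ and $\omega=\omega(\rho)$, so that $\omega=(1-\gamma)+\gamma\mu\omega$. By (2), the function $f=w-\omega$ satisfies $f=\gamma\omega(\xi-\mu)+\gamma\xi Qf$, and $|f|\le2$. Iterating $n$ times shows that $f(z)$ is within $2\gamma^n$ of $\sum_{t<n}f_t$, where

$$f_t=\gamma^{t+1}\omega\,b^{-t}\sum_{z=z_0\to\dots\to z_t}\xi(z_0)\cdots\xi(z_{t-1})\,(\xi(z_t)-\mu).$$

For $t<n$, the $b^t$ endpoints are distinct, and their layer contains no earlier node of these paths. Conditionally on the other layers, the summands are therefore independent and centered. Both $\mathbb E|\xi-\mu|$ and $\mathrm{Var}\,\xi$ equal $4\rho(1-\rho)$. Hence

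$$\mathbb Ef_t=0,\qquad \mathbb E|f_t|\le\min\left\{4\rho\gamma^t,\ 2\sqrt{\rho b^{-t}}\right\}.$$

The first bound sums to at most $4\rho H$. Alternatively, use it for $t<t_0=\lceil\log_b(1/\rho)\rceil$ and use the second bound afterwards. The sum is then at most $4\rho t_0+7\rho\le11\rho(1+\log_b(1/\rho))$. ∎

**Lemma 3 (Concentration of the error).** *For every $\rho$, $\mathrm{Var}_\rho\,\ell\le4\kappa^2H^2/(nb^n)$.*

**Proof:** Let $\xi$ and $\xi'$ differ at one of the $nb^n$ nodes. By (2),

$$w-w'=\gamma(\xi-\xi')Qw'+\gamma\xi Q(w-w').$$

Since $Q$ is doubly stochastic, $\|w-w'\|\le2/(nb^n)+\gamma\|w-w'\|$. So $\ell$ changes by at most $2\kappa H/(nb^n)$, and the Efron–Stein inequality gives the claim. ∎

### 3.3 COMPARISON WITH A SIMULATOR

Suppose that a call returns only $r(s)$ and one sampled successor. Take the two states $x=\pm1$, with reward $x/H$ and a fresh reversal with probability $\rho$ at each step. Then $v^*(x)=x\omega(\rho)$. Let $\hat v$ be exact for $\rho=1/(4H)$. At rate $\rho+\Delta$ its error is at least $6\epsilon$. The last step of the proof of Theorem 1 now shows that order $(H/\epsilon^2)\log(1/\delta)$ calls are needed, even when $\hat v=v^*$. This is essentially the bound of Azar et al. (2012). An accurate $\hat v$ alone therefore does not lower the cost.

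## 4 THE ROLLOUT ALGORITHM

Let $e=v^*-\hat v$ and $\mathcal Tv=r+\gamma Pv$. The $k$-step residual is

$$g_k=\mathcal T^k\hat v-\hat v=\sum_{t<k}(\gamma P)^tg_1=e-(\gamma P)^ke .$$

The operator $\mathcal T$ preserves the range $[-1,1]$. If $\ell\le\lambda$, then (1) and stationarity give

$$|e|\le2,\qquad|g_k|\le2,\qquad\|e\|\le\kappa\lambda,\qquad\|g_k\|\le2\kappa\lambda.\tag{3}$$

The standard control variate adds about $H$ one-step residuals, each contributing variance $O(\lambda)$. The total $H\lambda$ is attained when rewards are zero, states are independent Bernoulli$(\lambda)$ variables with $\lambda\le1/2$, and $\hat v(s)=s$.

By (3), a $k$-step residual obeys the same bound as a one-step residual, so blocks of length $k$ reduce the variance to $O(H\lambda/k)$. The obstacle is that computing $g_k(s)$ takes up to $M_k$ calls. We avoid most of this work by sending one path ahead as a probe, and rarely expanding the tree unless the probe meets a large residual.

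### 4.1 THE UPPER BOUND

**Theorem 4.** *There is a correct procedure, which is not given $\lambda$, with the following property. For every $\lambda\in(0,1]$ and every instance with $\ell\le\lambda$, with probability at least $1-\delta$ its number of calls is*

$$\lesssim\frac H{\epsilon^2}\left[\sigma_\lambda^2\log^5\left(2+\frac\lambda\epsilon\right)+(\lambda+\epsilon)\log^4\frac1\epsilon\right]\log\frac1\delta .$$

The outer loop is a multilevel estimator with adaptive inner sample sizes (compare Giles and Haji-Ali, 2019). Inner estimates are shrunk towards zero, which keeps the leading term free of extra logarithms when $\lambda\lesssim\epsilon$. Two elementary subroutines, Lemmas 8 and 9, are proved in the appendix.

Write $F_s(x)=\ell_c(\hat v(s),\hat v(s)+x)$, so that $F_s(0)=0$ and $\ell=\mathbb EF_S(e(S))$. Let $\eta=\epsilon/(12\kappa)$ and $a_i=2^i\eta$, and let $J$ be the first index with $a_J\ge1$. The constant $C_1$ depends only on $\kappa$ and is fixed in the proof.

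> **Algorithm 1: One estimate of the error**
>
> 1. Repeatedly draw $S\sim d$ and stop with probability $|g_1(S)|/2$, making at most $\lceil H/\epsilon\rceil$ draws. Let $n_0$ be the number of draws.
> 2. Let $k$ be the largest integer in $[1,H]$ with $M_k^8\le n_0/C_1$, or $k=1$ if there is none.
> 3. For $1\le i<J$, define $\hat e_i(s)$ by applying Lemma 9, with parameters $a_i$ and $i$, to rollouts of Algorithm 2 from $s$. Use block length $k$ if $i\le k$, and block length $1$ otherwise. Put $\hat e_J=0$.
> 4. For $1\le i<J$, define $D_i$ by drawing $S\sim d$ and clipping $F_S(\hat e_i(S))-F_S(\hat e_{i+1}(S))$ to $[-6\kappa a_i,6\kappa a_i]$.
> 5. Estimate each $\mathbb ED_i$ independently by Lemma 8, with variance at most $(\eta/i)^2$. Return the sum.

**Proof:** *Accuracy.* Condition on $k$. By Lemmas 6 and 9, at every state

$$|\hat e_i-e|\le\min\{|e|,2a_i\}+\zeta_i,\qquad\mathbb E\zeta_i\le2^{-i}\eta,\qquad\mathbb E\zeta_i^2\le\eta^2.\tag{4}$$

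This also holds for $i=J$, with $\zeta_J=0$. Without clipping, the means of the $D_i$ telescope to $\mathbb EF_S(\hat e_1(S))$, which is within $5\kappa\eta$ of $\ell$. Clipping changes $D_i$ by at most $\kappa(\zeta_i+\zeta_{i+1})$. The bias is therefore at most $7\kappa\eta$.

The variance is at most $\sum_i(\eta/i)^2\le2\eta^2$. By Chebyshev's inequality, on every instance the output is within $7\kappa\eta+5\eta\le\epsilon$ of $\ell$ with probability at least $9/10$.

*The block length.* Now assume $\ell\le\lambda$, and put $\nu=\min\{1,\lambda H/k\}$. We claim that $\nu\lesssim\sigma_\lambda^2+\epsilon$ with probability at least $29/30$. If $\lambda<\epsilon/H$, then $\nu\le\epsilon$ always.

Otherwise, each draw in step 1 stops with probability at most $\kappa\lambda$, so $n_0\ge1/(30\kappa\lambda)$ with probability at least $29/30$. By step 2, either $k=\lfloor H\rfloor$ or $n_0/C_1<M_{k+1}^8\le b^{16k}$. Since $k\ge1$, both cases give $k\gtrsim L_\lambda$, which proves the claim.

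*The number of rollouts.* Condition on $k$ again. By (3) and (4), $\mathbb ED_i^2\lesssim a_i\min\{a_i,\lambda+\epsilon\}$. By Lemma 8, the expected number of copies of $D_i$ is

$$m_i\lesssim\frac{i^2a_i\min\{a_i,\lambda+\epsilon\}}{\epsilon^2}\lesssim i^24^i.\tag{5}$$

By Lemma 6, the rollouts used for $D_i$ have second moment $\lesssim i\nu$, averaged over $S$. Here block length $1$ loses at most a factor $k$, and it is used only when $i+1>k$. By Lemma 9, one copy of $D_i$ takes $\lesssim i(i\nu+a_i)/a_i^2$ rollouts in expectation.

Whether a copy is drawn depends only on the past, so Wald's identity applies. Up to a constant, the expected total number of rollouts is at most

$$\frac1{\epsilon^2}\sum_{i<J}i^3\min\left\{1,\frac{\lambda+\epsilon}{a_i}\right\}(i\nu+a_i)\ \lesssim\ \frac{\nu\log^5(2+\lambda/\epsilon)+(\lambda+\epsilon)J^4}{\epsilon^2}.\tag{6}$$

*The number of calls.* Call a state *expensive* if a rollout from it with block length $k$ takes more than $8H$ calls in expectation. By Lemma 6, there are no such states when $k=1$.

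When $k\ge2$, long blocks are used only in $D_1,\dots,D_k$. By (5) and Lemma 6, the probability of drawing an expensive state for one of these is

$$\lesssim k^24^kM_k^4\|g_1\|\lesssim M_k^8\|g_1\|\le n_0\|g_1\|/C_1,$$

where we used $k\le M_k$ and $2^k\le2M_k$. Step 1 ensures $\mathbb E[n_0]\,\|g_1\|\le2$. We can thus fix $C_1$ to make the unconditional probability at most $1/30$.

Apart from long-block rollouts at expensive states, the expected number of calls after step 1 is $\lesssim H$ times (6). Step 1 takes $O(H/\epsilon)$ calls. Also $J\lesssim\log(1/\epsilon)$ and $\epsilon\log^5(2+\lambda/\epsilon)\lesssim\lambda+\epsilon$. Apply Markov's inequality with failure probability $1/30$. With probability at least $9/10$, Algorithm 1 then meets the stated bound without the factor $\log(1/\delta)$.

*High confidence.* Run $O(\log(1/\delta))$ independent copies, giving each one call in turn. When three quarters have finished, return the median of their outputs. By Hoeffding's inequality, with probability at least $1-\delta$, fewer than a quarter of the copies would be inaccurate and fewer than a quarter would exceed their budget. The median is then accurate and is found within the stated number of calls. ∎

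### 4.2 SAMPLING THE ROLLOUTS

Fix an integer $k\in[1,H]$. Write $M=M_k$ and $\theta=1/(k^2M)$. A *probe* from $s$ is a path $S_0=s,\dots,S_{k-1}$ of the chain. It raises an *alarm* if $|g_1(S_t)|>\theta$ for some $t<k$. Let $p(s)$ be the probability of an alarm, and let $h(s)$ be $g_k(s)$ clipped to $[-2p(s),2p(s)]$.

To sample a block at $s$, run a probe and toss an independent coin with heads probability $1/M$. If there is neither an alarm nor a head, return $Y=0$. Otherwise expand the full tree, which reveals both $g_k(s)$ and $p(s)$, and return

$$Y=\frac{h(s)}{p(s)}\,\mathbf 1\{\text{alarm}\}+M\,(g_k(s)-h(s))\,\mathbf 1\{\text{heads}\}.$$

We read $0/0$ as $0$. The coin plays the role of the defensive component in importance sampling (Hesterberg, 1995).

**Lemma 5 (One block).** *At every state, $\mathbb E[Y\mid s]=g_k(s)$ and $|Y|\le3$, and the expected number of calls is at most $k+1+Mp(s)$. For $s\sim d$,*

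$$\mathbb EY^2\le4\|g_k\|+2\|g_1\|,\qquad\|p\|\le k^3M\|g_1\|.$$

**Proof:** The mean and the cost follow from the definition. For the other claims we show that a large $k$-step residual cannot hide from the probe. Let $T$ be the time of the first alarm, or $k$ if there is none. By the Markov property,

$$g_k(s)=\mathbb E_s\left[\sum_{t<T}\gamma^tg_1(S_t)+\mathbf 1\{T<k\}\,\gamma^Tg_{k-T}(S_T)\right].$$

Put $u(s)=\mathbb E_s\sum_{t<k}\min\{|g_1(S_t)|,\theta\}$. Since $|g_{k-T}|\le2$, we get $|g_k|\le u+2p$. Hence

$$|g_k-h|\le u\le k\theta .$$

It follows that $|Y|\le2+Mk\theta\le3$, and that

$$\mathbb E[Y^2\mid s]\le\frac{2h^2}p+2Mu^2\le4|g_k|+\frac{2u}k .$$

Finally, stationarity gives $\|u\|\le k\|g_1\|$ and, with Markov's inequality, $\|p\|\le k\|g_1\|/\theta$. ∎

A rollout adds up blocks, and switches to an ordinary return if the sum grows large. An *ordinary return* from a state is $G=H\,r(S_T)$, where $T$ is now independent of the path and $\mathbb P(T=t)=(1-\gamma)\gamma^t$. It lies in $[-1,1]$, has mean $v^*$ at that state, and takes $H$ calls in expectation.

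> **Algorithm 2: A rollout from $s$ with block length $k$**
>
> 1. Set $X\leftarrow s$ and $A\leftarrow0$.
> 2. If $|A|>3$, sample an ordinary return $G$ from $X$ and return $Z=A+G-\hat v(X)$.
> 3. Sample a block $Y$ at $X$, and set $A\leftarrow A+Y$.
> 4. With probability $1-\gamma^k$, return $Z=A$.
> 5. Advance $X$ by $k$ fresh steps of the chain, and go to step 2.

**Lemma 6 (One rollout).** *At every state, $\mathbb E[Z\mid s]=e(s)$ and $|Z|\le8$. For $s\sim d$,*

$$\mathbb EZ^2\lesssim\min\{1,\ \ell H/k\}.$$

*The expected number of calls is at most $8H$, except on a set of states of $d$-measure at most $2M^4\|g_1\|$. For $k=1$ this set is empty.*

**Proof:** We always have $|A|\le6$, so $|Z|\le8$. Generate in advance the successive states $X_j$, the blocks $Y_j$, and the indicators $\chi_j$ of continuing at step 4. Put $W_0=e(s)$. If the algorithm adds $Y_j$, put

$$W_{j+1}-W_j=Y_j+\chi_j\,e(X_{j+1})-e(X_j),$$

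and otherwise put $W_{j+1}=W_j$. The increment has conditional mean $g_k+(\gamma P)^ke-e=0$, so $W$ is a bounded martingale.

If the algorithm ends at step 4, then $Z=W_\infty$. If it ends at step 2, then $W_\infty=A+e(X)$ is the conditional mean of $Z$, and $|W_\infty|\ge1$. Thus $\mathbb E[Z\mid s]=e(s)$ and $|Z|\le8|W_\infty|$.

Block $j$ is used only if $\chi_0=\dots=\chi_{j-1}=1$. This event has probability $\gamma^{kj}$ and is independent of the states and blocks. For $k\le H$ we have $\sum_j\gamma^{kj}\le2H/k$. Now let $s\sim d$, so that each $X_j\sim d$. Orthogonality of increments, Lemma 5, and (3) with $\lambda=\ell$ give

$$\mathbb EW_\infty^2\le\mathbb Ee^2+\frac{6H}k\left(\mathbb EY^2+2\,\mathbb Ee^2\right)\lesssim\frac{\ell H}k .$$

The expected number of calls from $s$ is at most

$$H+\sum_j\gamma^{kj}\left(2k+1+MP^{kj}p(s)\right)\le7H+M\sum_j\gamma^{kj}P^{kj}p(s).$$

For $k=1$, the last term is at most $H$. In general, its mean under $d$ is at most $2Hk^2M^2\|g_1\|\le2HM^4\|g_1\|$. Markov's inequality completes the proof. ∎

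**Corollary 1.** *If $\epsilon=\lambda/2$ and $\exp(-H^{1/5})\le\lambda\le1/(100\kappa)$, then*

$$N(\lambda)\asymp\min\left\{\frac H{\lambda^2},\ \frac{H^2}{\lambda\,(1+\log_b(1/\lambda))}\right\}\log\frac1\delta .$$

**Proof:** In this range $L_\lambda\asymp1+\log_b(1/\lambda)$ and $L_\lambda\log^4(1/\epsilon)\lesssim H$. Also $\lambda\log^4(1/\epsilon)\lesssim1$. Hence $(\lambda+\epsilon)\log^4(1/\epsilon)\lesssim\sigma_\lambda^2$, and Theorems 1 and 4 agree. ∎

Since $\sigma_\lambda^2\ge\lambda$, the two theorems are always within a factor $O(\log^5(1/\epsilon))$ of each other.

With a simulator alone, we can skip steps 1 and 2 of Algorithm 1 and use $Z=G-\hat v(s)$. Then (6) holds with $\nu=1$. Together with Section 3.3, this shows that a simulator needs $\Theta((H/\lambda^2)\log(1/\delta))$ calls when $\epsilon=\lambda/2$. For fixed $b$, the model thus saves only a constant factor when $\lambda\gtrsim(\log H)/H$.

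## 5 AN OFFLINE VERSION

Sajed et al. collect their data once and reuse it for $K$ value functions. Theorem 1 applies to such schemes as a special case. Algorithm 1 is not one of them, because its probes and sample sizes depend on $\hat v$. With block length $1$, standard multilevel sampling keeps the polynomial saving offline.

**Proposition 7.** *For every integer $J\ge1$, one can store the results of an expected $O(HJ^22^J\log(K/\delta))$ calls, made without seeing any value function, with the following guarantee. For any $K$ value functions chosen independently of these data, with probability at least $1-\delta$, each error $\ell$ is estimated to within $O\big(\sqrt{2^{-J}\min\{1,H\ell\}}\big)$.*

**Proof:** For $k=1$ we have $Y=g_1(s)$. Store a path that ends with probability $1-\gamma$ after each state, together with the model's output along it. Algorithm 2 can later be replayed on this path for any $\hat v$. By memorylessness, $H$ times the last reward on the path serves as the ordinary return in step 2. By Lemma 6, $\mathbb EZ^2\lesssim\nu:=\min\{1,H\ell\}$.

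For $j=0,\dots,J$, draw $J2^{J-j}$ states and store $2^j$ paths from each. Let $\bar Z_t$ be the mean of the first $t$ rollouts at a state. At level $0$, average $F_S(\bar Z_1)$. At level $j\ge1$, average $F_S(\bar Z_{2^j})-F_S(\bar Z_{2^{j-1}})$.

A term at level $j$ has second moment $\lesssim\nu2^{-j}$, so the sum of the level averages has variance $\lesssim\nu2^{-J}$. Its mean is $\mathbb EF_S(\bar Z_{2^J})$, which is within $O(\sqrt{\nu2^{-J}})$ of $\ell$. Take the median over $O(\log(K/\delta))$ independent collections, and apply a union bound. ∎

Take $2^J$ to be a large multiple of $\min\{1,H\epsilon\}/\epsilon^2$. Every error is then estimated to within $(\epsilon+\ell)/10$, from $\tilde O(\min\{H/\epsilon^2,H^2/\epsilon\})$ calls. This is optimal up to logarithms, because the proof of Theorem 1 with $\lambda=\epsilon$ only needs a procedure that separates $\ell\le\epsilon$ from $\ell\ge3\epsilon$.

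## 6 CONCLUSION

We have determined how far an exact local model can reduce the cost of high-confidence error estimates. At fixed relative accuracy and bounded branching, sampled returns are already optimal for errors above about $(\log H)/H$. Below that level, the dependence on the error improves from $1/\lambda^2$ to $1/(\lambda\log(1/\lambda))$, at the price of a second factor of $H$.

Several questions remain. We have not determined the logarithmic factors when $\lambda\gg\epsilon$, or when the second term of Theorem 4 dominates. We do not know whether an offline scheme can achieve the saving of $\log(1/\lambda)$. Our results concern discounted problems with stationary weighting and fixed $c$ and $\tau$, whereas the experiments of Sajed et al. use episodic tasks and uniformly sampled states. The constants in our algorithm are large, and we have not tested it empirically.

## A SUPPLEMENTARY LEMMAS

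The first lemma is a simple form of the variance-adaptive estimator of Dagum et al. (2000).

**Lemma 8.** *Let $|X|\le B$, with $B$ known and $\nu=\mathbb EX^2$ unknown. For every $a>0$, there is an unbiased estimator of $\mathbb EX$ with variance at most $a^2$ that uses at most $1+2\nu/a^2+6B/a$ independent copies of $X$ in expectation.*

**Proof:** If $a\ge B$, one copy suffices. Otherwise, let a trial draw a copy of $X$ and succeed with probability $(X^2/B^2+a/B)/2$. The overall success probability is $q=(\nu/B^2+a/B)/2$. Let $U$ be the number of trials up to the second success. For this negative binomial variable, $\mathbb EU=2/q\le4B/a$ and $\mathbb E[1/(U-1)]=q$.

Return the mean of $t=\lceil4B^2/(a^2U)\rceil$ fresh copies. It is unbiased, and its variance is at most $\nu\,\mathbb E[1/t]\le\nu a^2/(2qB^2)\le a^2$. Finally, $\mathbb Et\le1+4B^2q/a^2=1+2\nu/a^2+2B/a$. ∎

**Lemma 9.** *Let $|Z|\le8$, with unknown mean $\mu$ and second moment $\nu$. Given $a\in(0,1]$ and an integer $i\ge1$, an expected $O(i(\nu+a)/a^2)$ copies of $Z$ suffice to compute $\hat\mu$ such that, for some random $\zeta\ge0$,*

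$$|\hat\mu-\mu|\le\min\{|\mu|,2a\}+\zeta,\qquad\mathbb E\zeta\le4^{-i}a,\qquad\mathbb E\zeta^2\le4^{-i}a^2 .$$

**Proof:** Let $m$ be the median of $R=2i+1$ independent estimates from Lemma 8, each with variance at most $a^2/16$. Put

$$\hat\mu=\mathrm{sign}(m)\,(|m|-a)_+,\qquad\zeta=(|m-\mu|-a)_+ .$$

If $|m-\mu|\le a$, then $\hat\mu$ lies between $0$ and $\mu$ and is within $2a$ of $\mu$. The first inequality follows in general because $\hat\mu$ is a 1-Lipschitz function of $m$.

For the median to miss by more than $x\ge a$, at least half of the estimates must do so. Chebyshev's inequality and a union bound give

$$\mathbb P(|m-\mu|>x)\le2^R\left(\frac{a^2}{16x^2}\right)^{R/2}=\left(\frac a{2x}\right)^R .$$

Integrating over $x\ge a$ gives $\mathbb E\zeta\le2^{-R}a/(R-1)$ and $\mathbb E\zeta^2\le2^{1-R}a^2/(R-2)$, which imply the stated bounds. ∎
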